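# MESH INDEPENDENT UNIQUENESS FOR A SYSTEM OF QUASI VARIATIONAL INEQUALITIES: DISCRETE COULOMB FRICTION IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite element form of elastic contact with Coulomb friction is a system of quasi variational inequalities with two different operators. Contraction arguments give uniqueness only for friction coefficients of order $h^{1/2}$, where $h$ is the mesh size. We remove this dependence on $h$ in plane elasticity. The body is a homogeneous, possibly anisotropic, partly clamped polygon, discretized by linear elements on quasi-uniform meshes. Contact conditions are imposed at the nodes of one side, and friction acts on a segment that avoids the corners and the clamped part. We prove that the system has exactly one solution below a friction threshold independent of the mesh size, the load and the gap. In this range the solution depends Lipschitz continuously on the body force, uniformly in $h$, and a damped Newton scheme finds it in finitely many steps.

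*Mathematics subject classification:* 49J40, 65N30, 74M10, 74M15.

*Key words and phrases:* system of quasi variational inequalities, Coulomb friction, finite elements, uniqueness, weighted energy estimates.

## 1. Introduction

Variational inequalities describe equilibria under unilateral constraints. When the constraint set depends on the unknown, one obtains a quasi variational inequality, and strong monotonicity no longer implies uniqueness. Noor and Huang [15] studied a system of two such inequalities with two different operators. Their convergence theorem, like much of the uniqueness theory, rests on a bound

$$\|P_{K(x)}w-P_{K(y)}w\|\le\nu\|x-y\|\quad\text{for all }x,y,w,\tag{1}$$

with $\nu$ small. Larger ranges of $\nu$ were obtained by Nesterov and Scrimali [13] and, for translated sets, by Wachsmuth [19], who also showed that these ranges are sharp. To go further one must use the structure of the system.

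A basic system of this kind is contact with Coulomb friction [5], where the normal force determines the set of admissible tangential forces. For the continuous problem there are existence theorems [3, 12], a uniqueness criterion involving the solution itself [16], and examples of multiple solutions [8]. The finite element problem is always solvable. It is uniquely solvable if the friction coefficient is at most $ch^{1/2}$, a bound that goes back to Haslinger [6]; see also [11]. Multiplicity and local uniqueness of discrete solutions are studied in [7, 9]. To our knowledge, the order $h^{1/2}$ has not been improved for general loads. For a given material, the theory therefore stops guaranteeing uniqueness once the mesh is fine enough. This loss is built into the contraction method, because the constant in (1) blows up in the energy norm (Remark 2.1).

In this paper we prove uniqueness in the plane below a threshold that does not depend on $h$ (Theorem 4.1). We assume a homogeneous material, linear elements on quasi-uniform meshes, nodal contact conditions on a straight side, and friction acting away from the corners and the clamped boundary.

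The proof uses an energy estimate whose weight depends on the two solutions being compared. The weight comes from a solution of a discrete adjoint problem, as in Jacobi's ground state substitution. Neither elasticity nor its discretization has a maximum principle, so the main task is to show that the weight is positive. We do this by comparison with a holomorphic function whose values lie in a narrow sector. The discretization error in this comparison has the same order as the quantity being estimated, and it is absorbed by a discrete Liouville argument.

## 2. Basic Results

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon, clamped on a nonempty finite union $\Gamma_D$ of closed boundary segments. Put

$$V=\{u\in H^1(\Omega)^2:u=0\text{ on }\Gamma_D\},\qquad a(u,\varphi)=\int_\Omega\mathbb C\,Du:D\varphi .$$

Here $Du$ is the symmetric gradient, and $\mathbb C$ is a constant symmetric positive definite operator on symmetric matrices. One side of $\Omega$ lies on the axis $x_2=0$, with inner normal $e_2$. The contact zone $\Gamma_C$ is a closed segment of this side.

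Take a conforming triangulation in which $\Gamma_D$ is a union of edges. Let $S_h$ be the space of continuous piecewise affine functions, $I_h$ the nodal interpolation, and $V_h=S_h^2\cap V$. Let $s_1,\dots,s_N$ be the nodes on $\Gamma_C\setminus\Gamma_D$, in order.

The data are a linear functional $\ell$ on $V_h$, friction coefficients $\mathcal F_j\ge0$, and vectors $g_j\in\mathbb R^2$ describing the previous slip and the gap. For nodal forces $\lambda=(\tau,p)\in\mathbb R^N\times\mathbb R^N$, define $u\in V_h$ by

$$a(u,\varphi)=\ell(\varphi)+\sum_j\big(\tau_j\varphi_1(s_j)+p_j\varphi_2(s_j)\big),\qquad\forall\varphi\in V_h.\tag{2}$$

Put $T_i(\tau,p)_j=(u(s_j)+g_j)\cdot e_i$ and $K(p)=\{\tau:|\tau_j|\le\mathcal F_jp_j\text{ for all }j\}$. We consider the problem of finding $p\in\mathbb R^N_+$ and $\tau\in K(p)$ such that

$$\langle T_1(\tau,p),\tau'-\tau\rangle\ge0,\qquad\forall\tau'\in K(p),\tag{3}$$

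$$\langle T_2(\tau,p),p'-p\rangle\ge0,\qquad\forall p'\in\mathbb R^N_+ .\tag{4}$$

These are Coulomb's law and Signorini's condition at the nodes. For $g_j\cdot e_1=0$ this is the static problem, and in general it is one time step of the quasistatic problem. For $\mathcal F_j\equiv0$ it is a variational inequality. We write $T=(T_1,T_2)$, so that $T\lambda=S\lambda+T0$ with $S$ symmetric positive definite.

ASSUMPTION 2.1. *(i) Every triangle has diameter at most $h$ and contains a disc of radius $\kappa h$, where $\kappa>0$ is fixed.*

*(ii) $\mathcal F_j=0$ unless $s_j\in\Gamma_F$, where $\Gamma_F\subset\Gamma_C$ is a fixed closed segment that contains no corner of $\Omega$ and does not meet $\Gamma_D$.*

This assumption is in force throughout. Positive constants $c,C$ depend only on $\Omega,\Gamma_D,\Gamma_F,\mathbb C,\kappa$, and in Section 4 also on an exponent $\alpha$.

REMARK 2.1. Let $\Gamma_F=\Gamma_C$, $\mathcal F_j=\mathcal F$, and let $N$ be large and even. Use the norm $\langle S\lambda,\lambda\rangle^{1/2}$, in which the operator is perfectly conditioned. The pressures $p_j=2$ and $p'_j=2+(-1)^j$ are at distance at most $CN^{1/2}$, as one sees by pairing neighbouring nodes.

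Consider the vertices of $K(p)\times\mathbb R^N_+$ and $K(p')\times\mathbb R^N_+$ whose tangential components have signs $(-1)^j$. They have the same solid normal cone, so they are projections of a common point. They differ by the constant tangential force $\mathcal F$, whose norm is at least $c\mathcal FN$. Hence (1) requires $\nu\ge c\mathcal Fh^{-1/2}$. In the Euclidean norm $\nu=\mathcal F$, but the same vectors show that $S$ has condition number at least $c/h$.

For $y=(y',y'')\in\mathbb R^N\times\mathbb R^N$, put $\Pi y=(P_{K(p)}y',p)$, where $p=(y'')^+$ and the projection is Euclidean. This is the map used by Alart and Curnier [2].

LEMMA 2.1. *(i) The relations $\lambda=\Pi y$, $y=\lambda-T\lambda$ give a bijection between the solutions of (3)–(4) and those of*

$$H(y):=S\Pi y+y-\Pi y=-T0.\tag{5}$$

*(ii) Consider two solutions with the same $g_j$ and $\mathcal F_j$. Let $(\tau_j,p_j)$ and $(v_j,n_j)$ be the differences of their forces and displacements at $s_j$. Then*

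$$p_jn_j\le0,\qquad\tau_jv_j\le\mathcal F_j|p_j||v_j|.\tag{6}$$

*Proof.* By the characterization of projections, (3)–(4) means $\lambda=\Pi(\lambda-T\lambda)$. This gives (i). The first inequality in (6) follows from complementarity. If $\sigma^1,\sigma^2$ are the two slips $T_1(\lambda^i)_j$, then $\tau_j^i\sigma^i=-\mathcal F_jp_j^i|\sigma^i|$ and $|\tau^i_j|\le\mathcal F_jp^i_j$. Hence $\tau_jv_j\le-\mathcal F_jp_j(|\sigma^1|-|\sigma^2|)$. □

LEMMA 2.2. (see [4, Section 5]). *Let $\mu$ be a Muckenhoupt $A_2$ weight on $\mathbb R^2$, and let $(\cdot)_\Omega$ denote the mean over $\Omega$. Then Lipschitz vector fields $w$ satisfy*

$$\int_\Omega\mu|\nabla w-(\nabla w)_\Omega|^2\le C'\int_\Omega\mu|Dw-(Dw)_\Omega|^2,$$

*where $C'$ depends only on $\Omega$ and on a bound for the $A_2$ constant.*

Put $U_k=\{x\in\overline\Omega:\operatorname{dist}(x,\Gamma_F)<kr_0\}$. Fix $r_0$ so small that $U_7=\{x:x_2\ge0,\ \operatorname{dist}(x,\Gamma_F)<7r_0\}$ and $U_7\cap\Gamma_D=\emptyset$. Until Section 4 we assume that $h$ is small compared with $r_0$.

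We write $\|\cdot\|_A$ for the $L^2(A)$ norm and $|\cdot|_\Delta$ for the maximum norm on a triangle $\Delta$. We use the standard interpolation estimates freely, together with

$$h|\nabla m|\le C|m|_\Delta,\qquad\|m\|_\Delta\asymp h|m|_\Delta\qquad(m\text{ affine on }\Delta).$$

Let $\widehat V\supset V_h$ consist of the fields in $V$ that are affine on every triangle meeting $U_4$. Let $R$ be the $a$-orthogonal projection of $V$ onto $\widehat V$. Using $\widehat V$ in place of $V_h$ keeps corner singularities out of the next estimates.

LEMMA 2.3. *Let $d\in\widehat V$, and let $m\in S_h$ be supported in $U_4$. Suppose that $|a(d,\varphi)|\le\int\Theta|\nabla\varphi|$ for all $\varphi\in V_h$ supported in $\operatorname{supp}m$. Then*

$$\int m^2|\nabla d|^2\le C\sum_\Delta\big(|d|_\Delta^2\|\nabla m\|_\Delta^2+|m|_\Delta^2\|\Theta\|_\Delta^2\big),$$

*where the sum is over the triangles in $\operatorname{supp}m$.*

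*Proof.* Call the left side $P^2$ and the sum $Q^2$. The field $\varphi=I_h(m^2d)$ satisfies

$$|\nabla\varphi-m^2\nabla d|\le C|m|_\Delta|d|_\Delta|\nabla m|\quad\text{on }\Delta.$$

Testing with it gives $\int m^2|Dd|^2\le CQ(P+Q)$. Korn's inequality for $md\in V$ gives $P^2\le C\int m^2|Dd|^2+CQ^2$. Hence $P\le CQ$. □

The next lemma is a localized pointwise estimate in the spirit of Nitsche and Schatz [14] and Schatz [17].

LEMMA 2.4. *Let $z\in C^2(\overline\Omega)^2$ be supported in $U_4$, let $x\in U_3$, and put $B_r=\Omega\cap B(x,r)$. Then*

$$|(z-Rz)(x)|+|(Rz-I_hz)(x)|\le CA,\qquad A:=\sup_{r\ge h}\,(h/r)^{3/4}\,h\|\nabla^2z\|_{B_r}.$$

*Proof.* Put $e=z-Rz$ and $M=\sup_{r\ge h}(h/r)^{3/4}\|\nabla e\|_{B_r}$. Let $h\le r\le r_0$, and let $\psi$ be supported in $B_r$ with $\|\psi\|_\Omega=1$. Define $\phi\in V$ by $a(\phi,\varphi)=\int\psi\cdot\varphi$ for $\varphi\in V$. Local $L^p$ regularity for the traction problem on a flat boundary [1] gives

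$$\|\nabla^2\phi\|_{U_6}\le C,\qquad\|\nabla^2\phi\|_{L^{16/15}(U_6)}\le C\|\psi\|_{L^{16/15}}\le Cr^{7/8}.$$

In $U_6\setminus \overline{B_r}$, the field $\partial_1\phi$ solves the homogeneous traction problem, and the equation expresses $\partial_2^2\phi$ through $\nabla\partial_1\phi$. Local regularity therefore gives, for $t\ge2r$,

$$\|\nabla^2\phi\|_{U_5\cap B_{2t}\setminus B_t}\le Ct^{-7/8}\|\nabla^2\phi\|_{L^{16/15}(U_6)}\le C(r/t)^{7/8}.$$

Let $\chi$ be a fixed smooth cutoff that equals $1$ on the triangles meeting $U_4$ and vanishes on those not contained in $U_5$. Then $\phi-\chi(\phi-I_h\phi)\in\widehat V$, so

$$\int e\cdot\psi=a\big(e,\chi(\phi-I_h\phi)\big)\le ChM\sum_{k\ge0}(2^kr/h)^{3/4}2^{-7k/8}.$$

Thus

$$\|e\|_{B_r}\le ChM(r/h)^{3/4}\qquad(h\le r\le r_0).\tag{7}$$

For $4h\le r\le r_0/4$, apply Lemma 2.3 to $d=Rz-I_hz$, with $\Theta=C|\nabla(z-I_hz)|$ and a cutoff between $B_r$ and $B_{4r}$. Together with (7), this gives

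$$\|\nabla e\|_{B_r}\le C(A+Mh/r)(r/h)^{3/4}.$$

For $r>r_0/4$ the same bound follows from $\|\nabla e\|_\Omega\le Ch\|\nabla^2z\|_\Omega$. Hence $M\le C(A+M/k)k^{3/4}$ for every $k\ge4$. A large $k$ gives $M\le CA$. Now use (7) with $r=h$, the inverse inequality, and $|z-I_hz|_\Delta\le Ch\|\nabla^2z\|_\Delta$ on a triangle containing $x$. □

We identify $x$ with $x_1+ix_2$ and write $\mathbb H=\{x_2\ge0\}$. The following representation is due to Stroh [18].

LEMMA 2.5. *There are a complex $2\times2$ matrix $L$ with spectrum in the open upper half-plane and a complex vector $b$ with $b_2>0$ that have the following property. If $f$ is holomorphic for $x_2>0$, then*

$$\mathcal Zf(x)=\operatorname{Re}\big[f(x_1I+x_2L)b\big]=\operatorname{Re}\frac1{2\pi i}\oint_\gamma f(x_1+\xi x_2)(\xi I-L)^{-1}b\,d\xi\tag{8}$$

*solves $\operatorname{div}\mathbb CD(\mathcal Zf)=0$. Where $f$ is smooth up to the axis, its traction there is $\pi^{-1}(\operatorname{Im}f')e_2$. Here $\gamma$ is a fixed contour in the open upper half-plane around the spectrum of $L$.*

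*Proof.* Consider solutions of the form $e^{ix_1}U(x_2)$. The characteristic quartic is real and has no real root, so the decaying solutions form a space of dimension two. If $te^{ix_1}$ is the traction of a nonzero decaying solution, Green's formula shows that $t\cdot\overline{U(0)}$ is its energy per unit length, which is positive.

Hence $U\mapsto U(0)$ and $U\mapsto t$ are bijective, and $U(x_2)=e^{ix_2L}U(0)$ for a matrix $L$ solving the quadratic matrix equation of the system. Let $b=U(0)$ correspond to $t=e_2/\pi$. Then $b_2>0$, and the remaining assertions follow by differentiating (8). □

Multiplying $\mathbb C$ by a positive constant only rescales forces and loads. We may therefore assume $b_2=1$. Put $\beta=\operatorname{Im}b_1$.

## 3. The Adjoint Field

In this section we construct the weight. Let $J=\{j:s_j\in U_1\}$ and $\Gamma=U_1\cap\{x_2=0\}$. All sums over nodes in this section run over $J$.

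LEMMA 3.1. *There are $\epsilon_0,h_0>0$ with the following property. Let $h\le h_0$ and $0<\epsilon\le\epsilon_0$, and let $k_j\ge0$, $|\theta_j|\le\epsilon$ for $j\in J$. Then there are a field $Z\in\mathbb Re_1+\widehat V$, numbers $q_j$ and a smooth function $\omega>0$ on $\mathbb H$ such that the following hold, with $C$ independent of $h,\epsilon,k_j,\theta_j$.*

*(a) For all $\varphi\in V_h$ supported in $U_2$,*

$$a(Z,\varphi)=\sum_jq_j\varphi_2(s_j).\tag{9}$$

*Moreover $q_j=k_j(\theta_jZ_1-Z_2)(s_j)$ and $|q_j|\le C\epsilon\,\omega(s_j)$.*

*(b) We have $\|\omega-1\|_{L^2(\Gamma)}\le C\epsilon$, and on $U_2$*

$$|Z-\omega e_1|+h|\nabla Z|+(x_2+h)|\nabla\omega|\le C\epsilon\,\omega,\qquad|\log\omega|\le C\epsilon\big(1+|\log(x_2+h)|\big).$$

*(c) For all $m\in S_h$ supported in $U_1$,*

$$\int\frac{m^2|\nabla Z|^2}\omega\le C\epsilon^2\int\omega|\nabla m|^2+C\epsilon\sum_j|q_j|m(s_j)^2.$$

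*Proof. Step 1: a field for every choice of $(q_j)$.* Fix a half-disc $\mathbb D\subset\mathbb H$ centred on $\Gamma_F$. We take it large enough to contain $U_7$, the points $x_1+\xi x_2$ with $x\in U_7$ and $\xi\in\gamma$, and the rectangles of Step 5. Place the origin on the axis, to the left of the concentric half-disc $3\mathbb D$.

Choose smooth functions $\varrho,\tilde\varrho$ with integral $1$ and first moment $0$. We require that $\varrho$ be supported in $(0,\kappa/2)$, and that $\tilde\varrho\ge0$ be supported in $(-\kappa/2,\kappa/2)$. For $(q_j)\in\mathbb R^J$ put

$$q(t)=\sum_j\frac{q_j}h\varrho\Big(\frac{t-s_j}h\Big),\qquad f(x)=\int\big[2\log(\sqrt x+\sqrt t)-\log(x-t)\big]q(t)\,dt,$$

$$\Psi=\operatorname{Re}f,\qquad\Phi=1-\beta\operatorname{Im}f,$$

with principal branches. Define $\tilde q,\tilde f,\tilde\Psi,\tilde\Phi$ in the same way from $\tilde\varrho$. The load $q$ acts on $S_h$ exactly as the nodal forces $q_j$ do, while $\tilde q$ has the same signs as these forces.

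The function $f$ is continuous on $\mathbb H$, smooth except at $0$, and tends to $0$ at infinity. Moreover

$$\begin{gathered}\partial_1\Phi=\beta\partial_2\Psi,\qquad\partial_2\Phi=-\beta\partial_1\Psi,\qquad\Psi=0\ \text{ on }(-\infty,0],\\ \operatorname{Im}f(t)=-\pi\int_t^\infty q,\qquad\partial_2\Psi(t)=-\pi q(t)\qquad(t>0).\end{gathered}\tag{10}$$

The same holds with tildes. Put

$$\rho_j(x)=1+\frac{|x-s_j|}h,\qquad G=\sum_j|q_j|\rho_j^{-2},\qquad E^2=\sum_jq_j^2\rho_j^{-3/2}.$$

Since $\sum_j\rho_j^{-3/2}\le C$, we have $G^2\le C\sum_jq_j^2\rho_j^{-5/2}\le CE^2$. On $2\mathbb D$,

$$|f-\tilde f|+h|f'-\tilde f'|+h^2|f''|+h^2|\tilde f''|\le CG.\tag{11}$$

Indeed, consider the $j$th term. For $|x-s_j|\le2h$ the bound follows by scaling. Elsewhere it follows by differentiating the kernel and expanding it in $t$, since $\varrho-\tilde\varrho$ annihilates affine functions.

Let $\chi$ be a smooth cutoff equal to $1$ on $U_3$ and supported in $U_4$. Put

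$$z=\chi\,\mathcal Zf,\qquad Z=e_1+Rz.$$

Then $Z$ is affine in $(q_j)$, and (9) holds by Lemma 2.5.

We have $|x_1+\xi x_2-s_j|\asymp|x-s_j|$ for $\xi\in\gamma$. The terms of $\nabla^2z$ containing derivatives of $\chi$ are at most $C\sum|q_j|\le Ch^{-2}G$. So (11) gives $h^2|\nabla^2z|\le CG$. Also,

$$h^{-2}\int_{\mathbb R^2}(1+|x'-x|/h)^{-3/2}\rho_j(x')^{-5/2}\,dx'\le C\rho_j(x)^{-3/2}.$$

Lemma 2.4 now yields

$$|z-Rz|+|Rz-I_hz|\le CE\qquad\text{on }U_3.\tag{12}$$

*Step 2: estimates in a sector.* Suppose that, for a small $\eta>0$,

$$|\tilde\Psi|\le\eta\tilde\Phi\qquad\text{on }\mathbb H.\tag{13}$$

Then $\tilde\Phi>0$ for $x_2>0$. A nonnegative harmonic function $u$ in the half-plane satisfies $|\nabla u|\le u/x_2$. Applying this to $\eta\tilde\Phi\pm\tilde\Psi$ gives

$$|\tilde f'|\le\eta\tilde\Phi/x_2,\qquad|\nabla\log\tilde\Phi|\le C\eta/x_2.$$

Put $\omega(x)=\tilde\Phi(x+ih)$. Integration along hyperbolic geodesics gives

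$$|\nabla\log\omega|\le\frac{C\eta}{x_2+h},\qquad\omega(x')\le\omega(x)\big(1+|x-x'|/h\big)^{C\eta}.\tag{14}$$

Let $\phi_j$ be a radial cutoff equal to $1$ on $B(s_j,\kappa h/2)$ and supported in $B(s_j,\kappa h)$. Since the nodes $s_j$ are at least $2\kappa h$ apart,

$$\pi q_j=\int_{\mathbb H}\nabla\tilde\Psi\cdot\nabla\phi_j=\int_{\mathbb H}\nabla\Psi\cdot\nabla\phi_j.\tag{15}$$

Integrate by parts in the first integral, and use $|\tilde\Psi|\le C\eta\,\omega(s_j)(h/x_2)^{1/2}$ on the support of $\phi_j$. With (14), this gives

$$|q_j|\le C\eta\,\omega(s_j),\qquad G+E\le C\eta\,\omega.\tag{16}$$

For $x_2\le h$, compare $\tilde f'(x)$ with $\tilde f'(x+ih)$ by means of (11). We obtain $|\tilde f'|\le C\eta\omega/(x_2+h)$ throughout $\mathbb D$. The difference $f'-\tilde f'$ obeys the same bound, by (11) for $x_2\le h$ and by Cauchy's estimate for $x_2\ge h$. Consequently

$$|\Psi|+|\Phi-\omega|+|\tilde\Phi-\omega|+(x_2+h)|f'|\le C\eta\,\omega\qquad\text{on }\mathbb D.\tag{17}$$

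We have $e_1+\operatorname{Re}(fb)=(\Phi+\Psi\operatorname{Re}b_1,\Psi)$. By (8) and (17), $|\mathcal Zf-\operatorname{Re}(fb)|\le C\eta\omega$. Using (12), (14), (16) and the inverse inequality, we get

$$|Z-\omega e_1|+h|\nabla Z|\le C\eta\,\omega\qquad\text{on }U_2.\tag{18}$$

*Step 3: a sign condition improves (16).* Suppose in addition that

$$q_j(\theta_jZ_1-Z_2)(s_j)\ge0\qquad(j\in J).\tag{19}$$

We claim that for each $\delta>0$ there is $M\ge16$ such that, if $\eta=M\epsilon$ and $\epsilon,h$ are small enough, then

$$|q_j|\le C\delta\eta\,\omega(s_j),\qquad G+E\le C\delta\eta\,\omega,\tag{20}$$

with $C$ independent of $\delta$. Only the first bound needs proof.

Fix $j\in J$ and put

$$\omega_0=\omega(s_j),\qquad t_l=4^lh,\qquad B^l=\Omega\cap B(s_j,t_l),\qquad\mathcal E_l=(\eta\omega_0)^{-2}\int_{B^l}|DZ|^2 ,$$

for $1\le l\le l_0+1$. The integer $l_0$ is chosen below. If $h$ and $\eta$ are small in terms of $l_0$, then $B^{l_0+1}\subset U_2$ and $\omega\le2\omega_0$ there.

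Take $\zeta\in S_h$ with $0\le\zeta\le1$, $\zeta=1$ on $B^l$, support in $\overline{B^{l+1}}$, and $|\nabla\zeta|\le C/t_l$. Put $c_l=\omega(s_j+it_l)$, and test (9) with $I_h(\zeta(Z-c_le_1))$. By (19), (16) and (18), the right side of (9) is at most $C4^l\eta\epsilon\omega_0^2$.

The gradient of the test function differs from $\zeta\nabla Z$ only on $B^{l+1}\setminus B^l$. By (14) and (18), the difference is at most

$$Ct_l^{-1}\big(|Z-c_le_1|+h|\nabla Z|\big)\le Ct_l^{-1}\eta\omega_0\Big(1+\Big|\log\frac{x_2+h}{t_l}\Big|\Big).$$

This has $L^2(B^{l+1})$ norm at most $C\eta\omega_0$. Therefore, with $C_1$ independent of $l_0$ and $M$,

$$\mathcal E_l\le C_1(\mathcal E_{l+1}-\mathcal E_l)^{1/2}+C_14^l/M,\qquad\mathcal E_l\le C_116^l\qquad(l\le l_0).\tag{21}$$

The second inequality comes from (18).

Define $a_1=\delta^2$ and $a_{l+1}=a_l+a_l^2/(4C_1^2)$. This sequence tends to infinity, and so does $a_{l+1}/a_l$. Choose $l_0$ with $a_{l_0}>C_116^{l_0}$, and then $M\ge16$ with $C_14^{l_0}/M\le\delta^2/2$. If $\mathcal E_1\ge\delta^2$, the first inequality in (21) gives $\mathcal E_l\ge a_l$ for $l\le l_0$, which contradicts the second. So $\mathcal E_1<\delta^2$. Testing (9) with the nodal basis function at $s_j$ times $e_2$ proves (20).

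*Step 4: existence.* Let $\mathcal O$ be the set of $(q_j)$ for which (13) holds with strict inequality everywhere. It is open and convex and contains $0$.

It is also bounded. Otherwise it contains a ray from $0$, whose direction satisfies $|\operatorname{Re}\tilde f|\le\eta|\beta||\operatorname{Im}\tilde f|$. By (10), $\tilde f$ then vanishes on the axis to the right of the loads. So $\tilde f\equiv0$ and the direction is zero, which is absurd.

We seek a fixed point in $\overline{\mathcal O}$ of the affine map

$$\mathcal A:(q_j)\mapsto\big(k_j(\theta_jZ_1-Z_2)(s_j)\big).$$

By the Leray–Schauder principle, it suffices to exclude $(q_j)=t\mathcal A((q_j))$ with $(q_j)\in\partial\mathcal O$ and $0<t<1$. Such a point satisfies (13) and (19).

Moreover, for some sign $\sigma$, the nonnegative harmonic function $\eta\tilde\Phi-\sigma\tilde\Psi$ has a zero $t_*$. Its limit at infinity is $\eta$, so $t_*$ is real. If $t_*<0$, then (10) gives $\tilde\Phi(t_*)=\partial_2\tilde\Phi(t_*)=0$, contrary to Hopf's lemma. If $t_*=0$, then (10) and (13) give $\tilde\Phi=\tilde\Psi=0$ on an interval to the right of $0$. We may thus assume $t_*>0$.

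At $t_*$ the tangential derivative vanishes, so $\sigma\partial_1\tilde\Psi=\eta\beta\partial_2\tilde\Psi$. Hopf's lemma and (10) give

$$0<\partial_2(\eta\tilde\Phi-\sigma\tilde\Psi)(t_*)=\sigma\pi(1+\eta^2\beta^2)\tilde q(t_*).$$

Since $\tilde\varrho\ge0$, there is $j$ with $|t_*-s_j|<\kappa h/2$ and $\sigma q_j>0$. By (19) and (18),

$$\sigma Z_2(s_j)\le\epsilon Z_1(s_j)\le2\epsilon\,\omega(s_j).$$

Also $|\partial_1\tilde\Psi(t_*)|\le C|q_j|/h$. Taylor's formula and (11) give $|\tilde\Psi(t_*)-\Psi(s_j)|\le CG(s_j)$. By (12), $|\Psi(s_j)-Z_2(s_j)|\le CE(s_j)$. Hence (17) and (20) imply

$$\tfrac12\eta\,\omega(s_j)\le\eta\tilde\Phi(t_*)=\sigma\tilde\Psi(t_*)\le(2/M+C_2\delta)\,\eta\,\omega(s_j),$$

where $C_2$ is independent of $\delta$. This is impossible for $\delta=1/(8C_2)$.

Fix this $\delta$, then $l_0$ and $M$, and then $\epsilon_0$ and $h_0$. We obtain a fixed point satisfying (13) with $\eta=M\epsilon$. This proves (a).

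*Step 5: proof of (c).* Extend $m$ by zero to $\mathbb H$, and put

$$\mathcal R=\eta^2\int\omega|\nabla m|^2+\eta\sum_j|q_j|m(s_j)^2.$$

Apply Green's formula to $\Psi$ and $m^2\Psi/\Phi$. Since $\nabla\Phi\cdot\nabla\Psi=0$,

$$\int_{\mathbb H}\frac{m^2|f'|^2}\Phi=\pi\int_{\mathbb R}q\,m^2\frac\Psi\Phi-2\int_{\mathbb H}m\frac\Psi\Phi\nabla m\cdot\nabla\Psi .$$

On the support of the $j$th bump we have $m^2\le2m(s_j)^2+C\|\nabla m\|_\Delta^2$, where $\Delta$ is the adjacent triangle. So (16), (17) and Young's inequality give

$$\int m^2|f'|^2/\omega\le C\mathcal R.\tag{22}$$

On each triangle $\Delta\subset U_1$, let $\Lambda$ be the maximum of $|f'(x_1+\xi x_2)|$ over $x\in\Delta$ and $\xi\in\gamma\cup\{i\}$. Put $\Lambda=0$ elsewhere. Cover $U_1$ by nonoverlapping dyadic squares $Q\subset\mathbb H$ of side $l_Q\asymp x_2+h$. Enlarge them to rectangles $Q^*\subset\mathbb H$ of bounded overlap, whose sides are comparable to $l_Q$ and on which $x_2+h\asymp l_Q$. With a sufficient fixed enlargement,

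$$\sup_Q\Lambda\le Cl_Q^{-1}\|f'\|_{Q^*}.$$

For evaluation points of height at least $h$, this is the mean value inequality. For lower points it is the local gradient estimate for the Neumann problem (10), because (15) gives $|q_j|\le C\|f'\|_{\mathbb H\cap B(s_j,\kappa h)}$.

On $Q^*$ the weight $\omega$ is comparable to a constant, and $|f'|\le C\eta\omega/l_Q$. Replace $m$ by its mean over $Q^*$ and then restore it, using Poincaré's inequality both times. This gives

$$\int_Q\frac{m^2\Lambda^2}\omega\le C\int_{Q^*}\frac{m^2|f'|^2}\omega+C\eta^2\int_{Q^*}\omega|\nabla m|^2.$$

Summing and using (22), we get

$$\int m^2\Lambda^2/\omega\le C\mathcal R.\tag{23}$$

Now write $Z=e_1+I_hz+d$. On the support of $m$ we have $|\nabla z|+|\nabla I_hz|\le C\Lambda$, and $|d|\le C\eta\omega$ by (12) and (16). The function $m'=I_h(m\Phi^{-1/2})$ satisfies

$$|m'|_\Delta\asymp\omega^{-1/2}|m|_\Delta,\qquad|\nabla m'|\le C\omega^{-1/2}\big(|\nabla m|+|m|_\Delta\Lambda/\omega\big).$$

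Since $a(d,\varphi)=a(z-I_hz,\varphi)$ on $V_h$, Lemma 2.3 applies with $m'$ and $\Theta=C\Lambda$. With (23), it gives $\int m^2|\nabla d|^2/\omega\le C\mathcal R$. This proves (c).

*Step 6: normalization.* Fix an interior point $x^*$ of $U_1$, and divide $Z$, $q_j$ and $\omega$ by $\omega(x^*)$. This preserves (a), (c), (14) and (18). The pointwise bounds in (b) follow.

By (13), $\omega$ is the real part of a bounded holomorphic function $\omega+i\omega^*$ with $|\omega^*|\le C\epsilon\omega$. The bounded harmonic function $(\omega-1)^2-(\omega^*)^2$ is nonpositive at $x^*$. In $L^2$ of the harmonic measure at $x^*$, this gives $\|\omega-1\|\le C\epsilon\|\omega\|$, and so $\|\omega-1\|\le C\epsilon$. That measure has density bounded below on $\Gamma$, which completes (b). □

## 4. Iterative Algorithm, Uniqueness and Convergence

In this section we state an algorithm for (5) and prove the main result.

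At each node, $\Pi$ is linear on four closed convex sectors, corresponding to separation, sticking and the two directions of slip. Call a product of such sectors a *cell* if it has nonempty interior. There are at most $4^N$ cells, and they cover $\mathbb R^{2N}$. On each cell $\mathcal K$, the map $H$ agrees with a matrix $H_{\mathcal K}$. The following is Katzenelson's damped Newton method [10].

ALGORITHM 4.1. Start from any $y^0$. Given $y^k$, put $r^k=H(y^k)+T0$, and stop if $r^k=0$. Otherwise choose a cell $\mathcal K$ that contains $y^k-tH_{\mathcal K}^{-1}r^k$ for all small $t\ge0$. Let $t_k$ be the largest $t\le1$ for which this point lies in $\mathcal K$, and put

$$y^{k+1}=y^k-t_kH_{\mathcal K}^{-1}r^k.$$

THEOREM 4.1. *Let Assumption 2.1 hold, and let $8/5\le\alpha<2$. There are $\mathcal F_0>0$ and $C$, depending only on $\Omega,\Gamma_D,\Gamma_F,\mathbb C,\kappa,\alpha$, such that the following hold for every $h$ whenever $\max_j\mathcal F_j\le\mathcal F_0$.*

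*(i) For all $\ell$ and $(g_j)$, the system (3)–(4) has exactly one solution.*

*(ii) If two problems differ only by a body force $F\in L^2(\Omega)^2$, their displacements satisfy*

$$\|u^1-u^2\|_{W^{1,\alpha}(\Omega)}\le C\|F\|_{L^2(\Omega)}.$$

*(iii) Algorithm 4.1 is well defined. It stops after at most $4^N$ steps, at a point $y$ such that $\Pi y$ is the solution.*

*Proof.* Write $\epsilon=\mathcal F_0$. We first prove the estimate in (ii) for any two solutions. Put $w=(v,n)=u^1-u^2$, and let $\tau_j,p_j$ now denote the differences of the forces. A subscript $j$ on a function means evaluation at $s_j$. Then (6) holds, and

$$a(w,\varphi)=\int F\cdot\varphi+\sum_j\big(\tau_j\varphi_1(s_j)+p_j\varphi_2(s_j)\big),\qquad\forall\varphi\in V_h.\tag{24}$$

*Coarse meshes.* Testing (24) with nodal basis functions gives $\sum p_j^2\le C(\|w\|_{H^1}+\|F\|_\Omega)^2$. The trace theorem gives $\sum v_j^2\le Ch^{-1}\|w\|_{H^1}^2$. Taking $\varphi=w$, we find

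$$c\|w\|_{H^1}\le\|F\|_\Omega+C\epsilon h^{-1/2}\big(\|w\|_{H^1}+\|F\|_\Omega\big).$$

This is the classical estimate, and it settles the case $h>h_0$.

From now on $h\le h_0$. For $\delta>0$, apply Lemma 3.1 with

$$\theta_j=-\epsilon\operatorname{sign}(p_jv_j),\qquad k_j=\frac{|p_j|}{|n_j|+\delta}.$$

By (6),

$$\tau_jv_j\le-\theta_jp_jv_j,\qquad|p_j+k_jn_j|=\delta k_j,\qquad k_jn_j^2\le|p_jn_j|.\tag{25}$$

*The weighted norm.* Fix a smooth $\zeta$ with $0\le\zeta\le1$, equal to $1$ on $\Gamma_F$ and supported in $U_{1/2}$. Put

$$\mu=1-\zeta^2+\zeta^2\omega,\qquad X^2=\int_\Omega\mu|\nabla w|^2,$$

$$Y^2=\int\frac{\zeta^2n^2|\nabla Z|^2}\omega,\qquad\Sigma=\sum_{j\in J}\zeta_j^2Z_1(s_j)|p_jn_j|.$$

For small $\epsilon$, Lemma 3.1(b) gives $Z_1\asymp\omega$ on $U_1$, and

$$\epsilon\omega+|Z-e_1|+|\omega^{\pm1}-1|\le C\epsilon(x_2+h)^{-1/8},\qquad\mu^{\pm1}\le Cx_2^{-C\epsilon}\qquad\text{on }U_1.\tag{26}$$

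Since $\mu\ge\zeta^2\omega$ and $\mu\ge\min(1,\omega)$, it follows that $|\nabla\log\mu|\le C\epsilon/x_2$ there.

Extend $\mu$ by $1$ to $\mathbb H$ and then evenly to $\mathbb R^2$. This does not change it on $\Omega$. On a square of side $r$ within distance $r$ of the axis, $\mu$ lies, after division by a constant, between $c(|x_2|/r)^{1/2}$ and $C(r/|x_2|)^{1/2}$. On other squares it is comparable to a constant. So its $A_2$ constant is bounded.

By (26), Hölder's inequality and Korn's inequality in $L^\alpha$, we have $\|w\|_{W^{1,\alpha}}^2\le C\int\mu|Dw|^2$. This controls the means in Lemma 2.2. Hence

$$\|w\|_{W^{1,\alpha}}\le CX,\qquad X^2\le C\int\mu|Dw|^2.\tag{27}$$

Let $\bar w$ equal $|w|_\Delta$ on each triangle $\Delta\subset U_1$, and $0$ elsewhere. The space $W^{1,8/5}(\Omega)$ embeds in $L^8(\Omega)$ and has traces in $L^4(\Gamma)$. Therefore

$$\int_{U_1}x_2^{-1/8}\bar w\,(|\nabla w|+\bar w)+\|w\|_{L^4(\Gamma)}^2\le CX^2.\tag{28}$$

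Apply Lemma 3.1(c) to $m=I_h(\zeta n)$. We have

$$|\nabla m|\le\zeta|\nabla n|+C\bar w,\qquad|m-\zeta n|\le Ch\bar w.$$

By (a), (b) and (25), $|q_j|n_j^2\le C\epsilon Z_1(s_j)|p_jn_j|$. Using $h|\nabla Z|\le C\epsilon\omega$, (26) and (28), we obtain

$$Y^2\le C\epsilon^2(X^2+\Sigma).\tag{29}$$

*The two test functions.* Put $\psi^0=(v^2/2,\,vn)$ and

$$\varphi=I_h\big[(1-\zeta^2)w+\zeta^2(vZ+nZ_1e_2)\big],\qquad\psi=I_h[\zeta^2\psi^0].$$

We estimate $a(w,\varphi)-a(Z,\psi)$ in two ways.

Write $\varphi=w+I_h(\zeta^2\varphi^0)$, where $\varphi^0=I_h[v(Z-e_1)+n(Z_1-1)e_2]$. On each triangle, $\nabla I_h(\zeta^2\varphi^0)=\zeta^2\nabla\varphi^0+O(|\varphi^0|_\Delta)$. The interpolation error in $\nabla\varphi^0$ is $O(h|\nabla Z||\nabla w|)$. Hence (b) and (26) give

$$\nabla\varphi=(1-\zeta^2+\zeta^2Z_1)\nabla w+\zeta^2v\nabla Z+O\big(\epsilon\zeta^2\omega|\nabla w|+\zeta^2|n||\nabla Z|+\epsilon x_2^{-1/8}\bar w\big).$$

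By (27) and (28),

$$a(w,\varphi)\ge cX^2+\int\zeta^2v\,\mathbb CDw:DZ-C\epsilon X^2-CXY.\tag{30}$$

Similarly,

$$\nabla\psi=\zeta^2(v\nabla w+n\,e_2\otimes\nabla v)+\psi^0\otimes\nabla(\zeta^2)+O\big(h\zeta^2|\nabla w|^2+h\bar w(|\nabla w|+\bar w)\big).$$

The last term contributes at most $C\epsilon X^2$ to $a(Z,\psi)$, since $h|\nabla Z|\le C\epsilon\omega$. In the contribution of $\psi^0\otimes\nabla(\zeta^2)$, write $DZ=D(Z-e_1)$ and integrate by parts. By (b), (26) and (28), that contribution is at most

$$C\int_{U_1}|Z-e_1|\,\bar w(|\nabla w|+\bar w)+C\int_\Gamma|Z-e_1||w|^2\le C\epsilon X^2.$$

Thus

$$a(Z,\psi)\le\int\zeta^2v\,\mathbb CDZ:Dw+C\epsilon X^2+CXY.\tag{31}$$

The integrals displayed in (30) and (31) are equal, because $\mathbb C$ is symmetric. With (29), we get

$$a(w,\varphi)-a(Z,\psi)\ge cX^2-C\epsilon(X^2+\Sigma).\tag{32}$$

For the upper bound we use (24) and (9). Where $\zeta_j\ne1$ we have $\tau_j=0$, so $(1-\zeta_j^2)(\tau_jv_j+p_jn_j)\le0$ at every node. With $Z$ evaluated at $s_j$, the remaining nodal terms satisfy, by (25) and (a),

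$$\begin{aligned}\sum_{j\in J}\zeta_j^2\big(Z_1\tau_jv_j+Z_2p_jv_j-q_jv_jn_j\big)-\Sigma&\le-\sum_{j\in J}\zeta_j^2v_j(\theta_jZ_1-Z_2)(p_j+k_jn_j)-\Sigma\\&\le\delta\sum_{j\in J}|v_jq_j|-\Sigma.\end{aligned}$$

By (26) and (27), $\|\varphi\|_\Omega\le CX$ and $|q_j|\le Ch^{-1/8}$. Hence

$$a(w,\varphi)-a(Z,\psi)\le C\|F\|_\Omega X+C\delta h^{-1/8}\sum_j|v_j|-\Sigma.\tag{33}$$

Choose $\epsilon$ small, independently of $h$ and $\delta$. Then (32), (33) and (27) give

$$\|w\|_{W^{1,\alpha}}^2\le C\|F\|_\Omega^2+C\delta h^{-1/8}\sum_j|v_j|.$$

Letting $\delta\to0$ proves the estimate in (ii). For $F=0$ it gives $w=0$, and then (24) shows that the forces coincide as well.

*Existence and convergence.* The vector $T0$ can be prescribed arbitrarily through the $g_j$. By Lemma 2.1 and the uniqueness just proved, $H$ is injective. It is continuous and positively homogeneous. By invariance of domain its range contains a neighbourhood of $0$, so $H$ is onto. This completes (i) and (ii).

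Injectivity also makes each $H_{\mathcal K}$ nonsingular. The sets $H(\mathcal K)$ are closed convex cones covering $\mathbb R^{2N}$. Each meets the segment from $H(y^0)$ to $-T0$ in a closed interval, possibly empty.

Suppose that $H(y^k)\ne-T0$ lies on this segment. Then one of these intervals contains an initial piece of the part between $H(y^k)$ and $-T0$. By injectivity its cell contains $y^k$, and so this cell is admissible in Algorithm 4.1. For any admissible cell, the step moves $H(y^k)$ to the far end of the corresponding interval. Hence no cell is used twice, which proves (iii). □

REMARK 4.1. Uniqueness and the estimate in (ii) use the contact law only through (6). They therefore hold, with the same $\mathcal F_0$, when $p_j\ge0$ is any nonincreasing function of the gap and $\tau_j\in-\mathcal F_jp_j\,\gamma_j(T_1(\tau,p)_j)$, where $\gamma_j$ is a monotone graph with values in $[-1,1]$. Thus the threshold is also uniform in the parameters of normal penalization and of such regularizations of the friction law.

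REMARK 4.2. By Remark 2.1, Theorem 4.1 covers systems for which the constant in (1), taken in the energy norm, is arbitrarily large. We have not computed $\mathcal F_0$, and we do not claim that the projection scheme of [15] converges in this range. Nothing is asserted about graded meshes, friction acting up to a corner, three dimensions, or the continuous problem.

## REFERENCES

[1] S. AGMON, A. DOUGLIS AND L. NIRENBERG, *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II*, Comm. Pure Appl. Math. **17** (1964), 35–92.

[2] P. ALART AND A. CURNIER, *A mixed formulation for frictional contact problems prone to Newton like solution methods*, Comput. Methods Appl. Mech. Engrg. **92** (1991), 353–375.

[3] P. BALLARD AND F. IURLANO, *Existence results for the time-incremental elastic contact problem with Coulomb friction in 2D*, arXiv:2303.16298.

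[4] L. DIENING, M. RŮŽIČKA AND K. SCHUMACHER, *A decomposition technique for John domains*, Ann. Acad. Sci. Fenn. Math. **35** (2010), 87–114.

[5] G. DUVAUT AND J.-L. LIONS, Inequalities in Mechanics and Physics, Springer, Berlin, 1976.

[6] J. HASLINGER, *Approximation of the Signorini problem with friction, obeying the Coulomb law*, Math. Methods Appl. Sci. **5** (1983), 422–437.

[7] R. HASSANI, P. HILD, I. IONESCU AND N.-D. SAKKI, *A mixed finite element method and solution multiplicity for Coulomb frictional contact*, Comput. Methods Appl. Mech. Engrg. **192** (2003), 4517–4531.

[8] P. HILD, *An example of nonuniqueness for the continuous static unilateral contact model with Coulomb friction*, C. R. Math. Acad. Sci. Paris **337** (2003), 685–688.

[9] P. HILD AND Y. RENARD, *Local uniqueness and continuation of solutions for the discrete Coulomb friction problem in elastostatics*, Quart. Appl. Math. **63** (2005), 553–573.

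[10] J. KATZENELSON, *An algorithm for solving nonlinear resistor networks*, Bell System Tech. J. **44** (1965), 1605–1620.

[11] H. B. KHENOUS, J. POMMIER AND Y. RENARD, *Hybrid discretization of the Signorini problem with Coulomb friction. Theoretical aspects and comparison of some numerical solvers*, Appl. Numer. Math. **56** (2006), 163–192.

[12] J. NEČAS, J. JARUŠEK AND J. HASLINGER, *On the solution of the variational inequality to the Signorini problem with small friction*, Boll. Un. Mat. Ital. B (5) **17** (1980), 796–811.

[13] YU. NESTEROV AND L. SCRIMALI, *Solving strongly monotone variational and quasi-variational inequalities*, Discrete Contin. Dyn. Syst. **31** (2011), 1383–1396.

[14] J. A. NITSCHE AND A. H. SCHATZ, *Interior estimates for Ritz–Galerkin methods*, Math. Comp. **28** (1974), 937–958.

[15] M. ASLAM NOOR AND Z. HUANG, *An iterative scheme for a system of quasi variational inequalities*, J. Math. Inequal. **1** (2007), 31–38.

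[16] Y. RENARD, *A uniqueness criterion for the Signorini problem with Coulomb friction*, SIAM J. Math. Anal. **38** (2006), 452–467.

[17] A. H. SCHATZ, *Pointwise error estimates and asymptotic error expansion inequalities for the finite element method on irregular grids: Part I. Global estimates*, Math. Comp. **67** (1998), 877–899.

[18] A. N. STROH, *Dislocations and cracks in anisotropic elasticity*, Philos. Mag. **3** (1958), 625–646.

[19] G. WACHSMUTH, *Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control*, arXiv:1909.02934.
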